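# On the Value of a Buffer in Status Update Systems with Value-Dependent Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by transmitters that can hold only a few updates at a time, we ask how much value of information (VoI) is lost for lack of buffer space. We use the model of Zou, Ozel and Subramaniam: Poisson updates are served without preemption, their values fall linearly to zero over a common lifetime, and the receiver adds up the values it holds. We let the initial value be proportional to the $\alpha$th power of the service time. We compare the best causal policy having $k$ buffer slots with the best causal policy having an unlimited buffer, in the worst case over the arrival rate, value distribution and lifetime, all known to both policies. For $\alpha<1$, the ratio of their average VoIs is $1/2$ for every finite $k$, as it is with no buffer. For $\alpha=1$, it is $1-1/e$ for every finite $k\ge1$, and an explicit one-slot policy achieves this guarantee. For $\alpha>1$, it is at most $3/4$ and tends to $3/4$ as $k\to\infty$.

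## I. Introduction

Sensors and vehicles often generate updates faster than their links can carry them. These updates differ in worth, and a more detailed one usually takes longer to send. A transmitter with little memory must therefore choose which updates to keep while its link is occupied, and its designer must decide how much memory to provide.

For the age of information (AoI) metric [2], small buffers with packet replacement are a standard choice [3], since a newer update supersedes an older one. Zou, Ozel and Subramaniam [1] introduced an *additive* value of information (VoI), under which an older update remains worth delivering after a newer one arrives. Their model also ties the service time of a packet to its initial value. They evaluate the M/GI/1/1, M/GI/1/2 and M/GI/1/2\* schemes. The bufferless scheme wins in one of their examples, and the scheme with replacement wins in another. This leaves open how close any small buffer can come to an unlimited one, and whether the answer depends on the relation between value and service time.

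In this paper, we answer these questions in the worst case, for linear decay, non-preemptive service and values proportional to the $\alpha$th power of the service time. The fraction of the optimal VoI that finite buffers guarantee is $1/2$ for $\alpha<1$ and $1-1/e$ for $\alpha=1$, and it approaches $3/4$ for $\alpha>1$. The first guarantee needs no buffer and the second needs one slot. That slot has to be managed differently from [1]: for $\alpha=1$, neither M/GI/1/2 nor M/GI/1/2\* guarantees more than $1/2$, even with value-dependent admission probabilities.

We note that the best earlier guarantee we know of that applies here comes from loss systems. Levi and Radovanović [4] show that admitting a fixed selection of classes earns half of a linear programming bound. Lemma 2 below is a form of their result, and we do not claim it as new. Their bound ignores the value lost in waiting, which our improvements on $1/2$ must take into account for both buffer sizes.

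Several other works are related. Arafa and Yates [5] optimize a combination of age and non-additive value in a bufferless queue. As they do, we handle average rewards by charging a price per unit time. İnan, Inovan and Telatar [6] prove that a finite buffer is exactly optimal in an age–distortion model where transmission opportunities do not depend on the packets. Reference [7] schedules jobs of decaying value that are all present at the start. The constants $1/2$ and $1-1/e$ also occur in the stationary prophet inequality problem [8], where a sale takes no time. Our example for $\alpha<1$ adapts the familiar tight example for the classical prophet inequality [9].

## II. System Model

Packets reach a single server at the instants $t_i$ of a Poisson process of rate $\lambda$. The system starts empty. A service cannot be interrupted, and at most $k$ packets can wait in addition to the one in service.

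### A. Value and Service Time of a Packet

The initial values $V_i$ are independent and identically distributed, and each is observed on arrival. The service time, or *size*, of packet $i$ is $S_i=g(V_i)=aV_i^{1/\alpha}$, where $a,\alpha>0$. At age $\tau$ the packet has value $V_i(1-\tau/D)_+$, and the VoI is the total current value of the received packets. As computed in [1], a packet that waits for time $w$ before service adds the area
$$\frac{DV_i}{2}\,\Phi\Big(\frac{S_i+w}{D}\Big),\qquad \Phi(t)=(1-t)_+^2,$$
under the VoI curve. The function $\Phi$ is convex and nonincreasing, and for $s,t\ge0$,
$$\Phi(s)-2t\le\Phi(s+t)\le\Phi(s)\Phi(t).\tag{1}$$

Since we study ratios, we set $D=1$ and drop constant factors. A packet of size $s$ that waits for time $w$ then earns
$$r(s,w)=s^\alpha\,\Phi(s+w).$$
Sizes outside $(0,1)$ earn nothing and are ignored. An instance is thus a finite nonzero measure $\nu$ on $(0,1)$, where $\nu(ds)$ is the arrival rate of sizes in $ds$. The *load* of a set of sizes is the integral of $s\,d\nu$ over that set.

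### B. Packet Management Policies

A policy knows $\nu$ and remembers past arrival times and sizes, but does not see the future. It may randomize, idle, serve waiting packets in any order, and discard them at any time. Its normalized average VoI is
$$U(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{i\text{ started by }T}r(s_i,w_i).$$
Let $U_k$ be the supremum of $U(\pi)$ over policies with $k$ slots, for $0\le k\le\infty$. The M/GI/1/1 scheme has $k=0$. The M/GI/1/2 and M/GI/1/2\* schemes have $k=1$, and keep the first and the last arrival of each service, respectively. We study
$$\eta_k(\alpha)=\inf_\nu\frac{U_k}{U_\infty}.$$

## III. Evaluating the Worst-Case VoI for Linear Descend Function

In this section, we establish the following result.

**Theorem 1.** *For every $\alpha>0$ we have $\eta_0(\alpha)=1/2$. Moreover:*

1. *If $\alpha<1$, then $\eta_k(\alpha)=1/2$ for every finite $k$.*
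2. *If $\alpha=1$, then $\eta_k(\alpha)=1-1/e$ for every finite $k\ge1$.*
3. *If $\alpha>1$, then $\eta_k(\alpha)\le3/4$ for every finite $k$, and $\eta_k(\alpha)\to3/4$ as $k\to\infty$. If the infimum is restricted to service times at most $\vartheta D$, for a fixed $\vartheta\in(0,1)$, the limit is $1$ instead.*

All our upper bounds use the same bookkeeping. Call the packets that arrive during a service its *children*. Let $R_i$ be the time from the arrival of child $i$ to the end of that service, so that $w_i\ge R_i$. The length $\sigma$ of a service is known when it starts. Given the history up to that moment, the pairs $(s_i,R_i)$ therefore form a Poisson process of intensity $\nu(ds)\,dR$ on $(0,1)\times(0,\sigma)$.

**Lemma 1.** *Let $r(s,w)\le p(s)+q(s,w)$, where $p$ and $q$ are bounded and $q$ is nonnegative and nonincreasing in $w$. Suppose that $\int q(s,0)\,d\nu\le\Gamma$, and that under $\pi$ each service, of length $\sigma$ say, satisfies*
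$$p(\sigma)+\mathbb E\sum_{\text{served children}}q(s_i,w_i)\le\Gamma\sigma\tag{2}$$
*conditionally on the history at its start. Then the expected sum of $p+q$ over packets started by time $T$ is at most $\Gamma(T+1)$. In particular, $U(\pi)\le\Gamma$.*

*Proof.* A packet started by time $T$ either found the server idle or is a child of a service started by time $T$. Since arrivals are Poisson, the expected sum of $q$ over packets of the first kind is at most $\Gamma$ times the expected idle time in $[0,T]$. By (2), the remaining terms contribute at most $\Gamma$ times the expected total length of the services started by $T$. These two durations add up to at most $T+1$. ∎

### A. Average VoI with No Buffer

**Lemma 2** (cf. [4]). *For every $\gamma\ge U_0$,*
$$\int\big(r(s,0)-\gamma s\big)_+\,d\nu\le\gamma.\tag{3}$$
*Under any policy, the expected sum of $r(s_i,0)$ over packets started by time $T$ is at most $2U_0(T+1)$. Hence $\eta_k(\alpha)\ge1/2$ for all $k$ and $\alpha$.*

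*Proof.* Let $E=\{s:r(s,0)>\gamma s\}$. By the renewal reward theorem, the bufferless policy that admits the sizes in $E$ earns
$$\frac{\int_Er(s,0)\,d\nu}{1+\int_Es\,d\nu}.$$
This is at most $\gamma$, which rearranges to (3). Now apply Lemma 1 with $p(s)=U_0s$, $q(s,w)=(r(s,0)-U_0s)_+$ and $\Gamma=2U_0$. ∎

### B. Average VoI with One Slot for $\alpha=1$

Let $\alpha=1$ and write $c=1-1/e$. For $\gamma\in[0,1)$, define
$$\chi(t)=\frac{(\Phi(t)-\gamma)_+}{1-\gamma},\qquad \ell=\ln\frac1{1-\gamma}.$$
We fix $\gamma$ as the solution of
$$\int s\,\chi(s)\,d\nu=\ell.\tag{4}$$
The left side is continuous and nonincreasing in $\gamma$, and positive at $\gamma=0$. The solution is therefore unique and lies in $(0,1)$. We will show that
$$\gamma\le U_1\le U_\infty\le\gamma/c.\tag{5}$$

*1) The policy:* Give a packet of size $s$ the *patience* $x(s)=s\chi(s)$, and discard packets of zero patience. Any other packet that finds the server idle is served at once. During a service, the slot keeps the child with the largest $t_i+x(s_i)$. When the service ends, that child is served if it has waited less than its patience, and is discarded otherwise.

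**Lemma 3.** *This policy earns at least $\gamma$.*

*Proof.* For a served packet, let $y=x(s)-w\in(0,s]$ be its remaining patience. Since $\Phi(s)>\gamma$, convexity gives $s|\Phi'(s)|\le1-\Phi(s)\le1-\gamma$. Using convexity once more,
$$r(s,w)-\gamma s\ge s(\Phi(s)-\gamma)-s|\Phi'(s)|w\ge(1-\gamma)y.\tag{6}$$
Define
$$N(t)=\nu\{s:x(s)>t\},\qquad L(t)=\int_0^tN(u)\,du,\qquad h(y)=\int_0^ye^{\ell-L(t)}dt,$$
and let $\Lambda=N(0)$. By (4), $L(t)=\ell$ for $t\ge1$, so $h(y)-y$ is nondecreasing.

Consider a service of length $s$ that starts with remaining patience $y$. Let $Y$ be the remaining patience of its successor in the busy period, with $Y=0$ if there is none. Then $\mathbb P[Y\le t]=e^{-(L(t+s)-L(t))}$ for $t\ge0$, and so
$$\mathbb E[h(Y)]=\int_0^\infty\big(e^{\ell-L(t)}-e^{\ell-L(t+s)}\big)dt=h(s)-s\ge h(y)-y.\tag{7}$$

Let $y_1,y_2,\dots$ be the remaining patiences in one busy period, followed by zeros. The number of services has a geometric tail, because each is childless with probability at least $e^{-\lambda}$. Telescoping (7) gives
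$$\mathbb E\sum_ny_n\ge\mathbb E[h(y_1)]=\frac1\Lambda\int_0^\infty N(t)e^{\ell-L(t)}dt=\frac{e^\ell-1}{\Lambda}.$$
The last expression is the classical mean busy period of an M/G/$\infty$ queue whose service times are the patiences.

By (6), the expected reward of a busy period exceeds $\gamma$ times its expected length by at least $(1-\gamma)(e^\ell-1)/\Lambda=\gamma/\Lambda$. An idle period has mean $1/\Lambda$, so the renewal reward theorem proves the claim. ∎

*2) The unlimited buffer:* A large buffer can keep every child of a service. However, the children must wait for that service and then for one another. The next proof uses both delays.

**Lemma 4.** $U_\infty\le\gamma/c$.

*Proof.* Since $r(s,w)\le s$, we have $U_\infty\le1$. If $\ell\ge1$, then $\gamma\ge c$ and we are done. Assume $\ell<1$ and set
$$K=\frac{1-e^{\ell-1}}{c(1-\ell)}=\frac1c\int_0^1e^{-u}e^{\ell u}\,du,\qquad \kappa=K-1.$$
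As a power series in $\ell$, $K$ has positive coefficients with sum $1/c$. The first two are $1$ and $\frac{e-2}{e-1}<0.42$, and the others sum to $\frac{3-e}{e-1}<0.17$. Therefore $1\le K\le1/c$, and
$$K\le1+0.42\ell+0.17\ell^2\le1+\frac\ell2+\frac{\ell^2}{10}\le\ell+e^{-\ell/2}.\tag{8}$$
The last step uses $e^{-\ell/2}\ge1-\ell/2+\ell^2/8-\ell^3/48$.

The function $\chi$ is convex and nonincreasing, with $\chi(0)=1$. It also satisfies
$$\chi(s+t)\le\chi(s)\chi(t).\tag{9}$$
This is trivial if $\Phi(s+t)\le\gamma$. Otherwise it follows from (1) and the identity $(u-\gamma)(v-\gamma)-(1-\gamma)(uv-\gamma)=\gamma(1-u)(1-v)$, applied with $u=\Phi(s)$ and $v=\Phi(t)$.

Fix a service of length $\sigma$, and put $b=1-\chi(\sigma)\in(0,1]$. We claim that
$$\mathbb E\sum_{\text{served children}}s_i\,\chi(s_i+w_i)\le\sigma(\ell-\kappa b).\tag{10}$$
Let $\mu=b/\sigma$. By convexity, $\mu\le|\chi'(0)|$. By (9),
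$$\chi(s)\le\lim_{n\to\infty}\chi(s/n)^n=e^{-|\chi'(0)|s}\le\frac1{1+\mu s}.$$
Hence the numbers $z_i=s_i\chi(s_i)\chi(R_i)$ satisfy $0\le\chi(s_i)\le1-\mu z_i\le1$.

Number the served children in order of service, so that $w_i\ge R_i+\sum_{j<i}s_j$. Then (9) gives
$$\sum_is_i\chi(s_i+w_i)\le\sum_iz_i\prod_{j<i}(1-\mu z_j)\le\frac1\mu\Big(1-\prod_{\text{all children}}(1-\mu z_j)\Big).$$
The right side does not depend on the policy. By (4) and the product formula for Poisson processes, the last product has mean $\exp(-\mu\ell\int_0^\sigma\chi)$. Convexity gives $\int_0^\sigma\chi\le\sigma(1-b/2)$. The left side of (10) is therefore at most $\sigma H(b)/b$, where
$$H(b)=1-e^{-\ell(b-b^2/2)}.$$
The derivative $H'(b)=\ell e^{-\ell/2}(1-b)e^{\ell(1-b)^2/2}$ is convex on $[0,1]$, being a power series in $1-b$ with nonnegative coefficients. So $H(b)/b=\int_0^1H'(bu)\,du$ is convex as well. Its values at $0$ and $1$ are $\ell$ and $1-e^{-\ell/2}$. Thus
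$$H(b)/b\le\ell-b(\ell-1+e^{-\ell/2}),$$
and (8) yields (10).

We now apply Lemma 1 with $\Gamma=\gamma/c$ and
$$p(s)=\gamma s-(1-\gamma)\kappa s\chi(s),\qquad q(s,w)=(1-\gamma)s\big(\chi(s+w)+\kappa\chi(s)\big).$$
We have $p+q\ge r$, and $\int q(s,0)\,d\nu=\ell e^{-\ell}K\le(1-e^{-\ell})/c=\Gamma$. By (4) and (10), the left side of (2) divided by $\sigma$ is at most
$$\gamma+(1-\gamma)\big(-\kappa(1-b)+\ell-\kappa b+\kappa\ell\big)=1-e^{-\ell}K(1-\ell)=\frac{1-e^{-\ell}}c=\Gamma.\qquad∎$$

This proves (5), so $\eta_k(1)\ge1-1/e$ for all $k\ge1$.

### C. Upper Bounds for Any Finite Buffer

At most $k$ children of a service can ever be served. When these children are much shorter than the service, their total size is negligible in comparison.

**Lemma 5.** *Let $\nu$ consist of sizes $s_1<\dots<s_n$, $n\ge2$, with loads $\rho_j$, and let $d_j\ge r(s_j,0)/s_j$. Put $G_1=0$ and $G_{j+1}=G_j+\rho_j(d_j-G_j)_+$. Then*
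$$U_k\le G_{n+1}+k\max_{i<j}\frac{d_is_i}{s_j}.$$

*Proof.* Use Lemma 1 with $p(s_j)=G_js_j$ and $q(s_j,w)=s_j(d_j-G_j)_+$. Then $\int q\,d\nu=G_{n+1}$. In a service of length $s_j$, the children of size at least $s_j$ contribute at most $s_j(G_{n+1}-G_j)$ in expectation. The smaller served children contribute at most $k\max_{i<j}d_is_i$. ∎

For comparison, suppose that all sizes are at most $\sigma$ and the total load is $\rho<1$. By the Pollaczek–Khinchine formula, the mean workload and the mean wait under first come first served (FCFS) both equal
$$\frac{\int s^2d\nu}{2(1-\rho)}\le\frac{\sigma}{2(1-\rho)}.\tag{11}$$
A packet's wait is independent of its own size. So (1) gives, as $\sigma\to0$ with $\rho$ fixed,
$$U_\infty\ge(1-o(1))\int s^\alpha d\nu.\tag{12}$$

*1) No buffer:* Take one size $\sigma$ with load $\rho<1$. No child can be served, so Lemma 1 with $p=q=\sigma^\alpha/2$ gives $U_0\le\sigma^{\alpha-1}/2$. Compare with (12), and let $\sigma\to0$ and then $\rho\to1$. This shows that $\eta_0(\alpha)\le1/2$.

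*2) The case $\alpha<1$:* For large $M$, take
$$s_1=\sigma/M,\quad s_2=\sigma,\quad\rho_1=M^{\alpha-1},\quad\rho_2=1-2\rho_1,\quad d_j=s_j^{\alpha-1}.$$
Then $\rho_1d_1=d_2$, so Lemma 5 gives $U_k\le d_2(1+kM^{-\alpha})$. On the other hand, $\int s^\alpha d\nu=d_2(2-2\rho_1)$. Letting $\sigma\to0$ and then $M\to\infty$ shows that $\eta_k(\alpha)\le1/2$.

*3) The case $\alpha=1$:* Take
$$s_j=\sigma M^{j-n},\qquad\rho_j=\rho/n,\qquad j=1,\dots,n,\tag{13}$$
with $\rho<1$ and $d_j=1$. Lemma 5 gives $U_k\le1-(1-\rho/n)^n+k/M$, while $\int s\,d\nu=\rho$. Let $\sigma\to0$, $M\to\infty$, $\rho\to1$ and $n\to\infty$, in this order. We obtain $\eta_k(1)\le1-1/e$.

*4) The case $\alpha>1$:* Fix a small load $\rho$ for a size $s_1$, and let $s_1\to0$. Put $d_1=s_1^{\alpha-1}$ and $d_2=\rho d_1$. Let $s_2$ be the largest root in $(0,1)$ of $s^{\alpha-1}\Phi(s)=d_2$, and give this size the arrival rate $1/\rho$. Since $\alpha>1$, we have $d_2\to0$ and hence $s_2\to1$. Lemma 5 gives
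$$U_k\le d_2\Big(1+\frac{ks_1}{\rho s_2}\Big)=d_2(1+o(1)).$$

With an unlimited buffer, repeat the following cycle. Wait for a packet of size $s_2$, serve it, and then serve its children of size $s_1$. Discard all other packets. The mean cycle length is at most $1+2\rho$.

The total size $Z$ of the served children satisfies $\mathbb E[Z^2]\le\rho(\rho+s_1)$. By (1), child $i$ earns at least $s_1^\alpha(\Phi(R_i)-2Z)$. The mean reward of a cycle is therefore at least
$$d_2\Big(s_2+\int_0^{s_2}\Phi(t)\,dt-2\rho-2s_1\Big)=d_2\Big(\frac43-2\rho-o(1)\Big).$$
Letting $\rho\to0$ shows that $\eta_k(\alpha)\le3/4$.

The family (13) also shows why the one-slot schemes of [1] do not suffice.

**Proposition 1.** *Let $\alpha=1$. The worst-case ratio to $U_\infty$ is at most $1/2$ for M/GI/1/2 and M/GI/1/2\*, even if packets are first admitted independently with size-dependent probabilities tuned to $\nu$.*

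*Proof.* In (13), let $j$ be the first index whose admitted load is at least $M^{-1/2}$. If there is none, the scheme earns at most $nM^{-1/2}$. Otherwise, call sizes above $s_j$ *big*, and let $B$ be the fraction of time spent serving them.

The admitted rate is at least $M^{-1/2}/s_j$, and the admitted load is below $1$. The slot selects among admitted packets without regard to size. The expected big work in it at the end of a service is therefore at most $M^{1/2}s_j$, which is at most $M^{-1/2}$ times the length of any big service. Outside big services, big work arrives at rate below $1$. Thus $B\le(1-B)+M^{-1/2}$.

The reward rate is at most the busy fraction, which is at most $1/2+1/n+nM^{-1/2}$. Now take the same limits as after (13). ∎

### D. Average VoI with a Large Buffer for $\alpha>1$

It remains to bound $U_k/U_\infty$ from below, uniformly in $\nu$. The following two lemmas cover complementary cases. They are proved in Appendices A and B.

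**Lemma 6.** *Let $\alpha>1$ and $\varepsilon,\delta\in(0,1)$. If $k\ge\lceil1/\delta\rceil\lceil\log_{1+\varepsilon}(1/\delta)\rceil$, then*
$$U_k\ge(1+\varepsilon)^{-1-\alpha}\big((1-\varepsilon)U_\infty-\delta^{\alpha-1}\big).$$

**Lemma 7.** *Let $\alpha>1$ and $0<\varepsilon\le1/30$. There are an integer $m$ and a number $\gamma_0\in(0,1)$, depending only on $\alpha$ and $\varepsilon$, such that $U_{m+1}\le\gamma_0$ implies*
$$\frac{U_\infty}{U_{m+1}}\le1+4\varepsilon+\frac1{3(1-\varepsilon)(1-6\varepsilon)}.$$
*If all sizes are at most $1-\varepsilon$, the right side can be replaced by $4\varepsilon+1/(1-6\varepsilon)$.*

Fix $\varepsilon$, and define $\delta$ by $\delta^{\alpha-1}=\varepsilon\gamma_0$. Take any $k\ge m+1$ that is large enough for Lemma 6. If $U_{m+1}\le\gamma_0$, then Lemma 7 applies. Otherwise $U_\infty>\gamma_0$, and Lemma 6 gives
$$U_k/U_\infty\ge(1-2\varepsilon)(1+\varepsilon)^{-1-\alpha}.$$
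The choice of $k$ does not depend on $\nu$. Letting $\varepsilon\to0$ gives both limits in part 3 and completes the proof of Theorem 1.

## IV. Numerical Results

In this section, we evaluate the bounds above in three simple cases. No simulation is involved.

### A. Constant Initial Value

Let $\alpha=1$, with a single service time $0.1D$ and load $1$. The M/GI/1/1 scheme earns $0.405$, and the linear programming bound that ignores waiting is $0.81$. The root of (4) lies between $0.472$ and $0.473$. By (5), our one-slot policy earns at least $0.472$, and no buffer earns more than $0.749$.

### B. Binary Initial Value

Let $\alpha=1/2$, with two initial values in the ratio $100$. This is the example of Section III-C with $M=10^4$. In the limit of a long lifetime, $U_k/U_\infty$ is at most $(1+k/100)/1.98$. Ten slots thus collect less than $56\%$ of the optimal VoI.

### C. Initial Values on Several Scales

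For $\alpha=1$ and $n$ widely separated sizes as in (13), the limiting upper bound on $U_k/U_\infty$ is $1-(1-1/n)^n$. For $n=2,3,5,10$, it is approximately $0.750$, $0.704$, $0.672$ and $0.651$. A few scales already bring the ratio close to $1-1/e\approx0.632$.

## V. Conclusion

We studied the worst-case cost of a finite buffer for additive, linearly decaying VoI under Poisson arrivals and non-preemptive service. When value is a power of service time, the answer changes abruptly at proportionality. Below it, no finite buffer improves on the guarantee $1/2$. At it, one slot raises the guarantee to $1-1/e$, and further slots do not raise it again. Above it, large buffers approach $3/4$, and the remaining loss is caused by packets whose service takes almost their whole lifetime. We have not determined $\eta_k(\alpha)$ for a fixed $k\ge1$ when $\alpha>1$, nor the corresponding constants for other relations, such as the logarithmic one in [1].

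## Appendix

### A. Proof of Lemma 6

Fix a policy $\pi$ with an unlimited buffer, and let $\beta=1+\varepsilon$. Retain each real arrival independently with probability $1/\beta$. Report a packet retained at real time $t$ to a simulated copy of $\pi$ at virtual time $t/\beta$. This simulation is causal, and its arrivals are Poisson with intensity $\nu$.

Divide $[\delta,1)$ into $\lceil\log_\beta(1/\delta)\rceil$ cells using the intervals $[\delta\beta^j,\delta\beta^{j+1})$. When $\pi$ starts a packet of size $s\ge\delta$ at virtual time $\tau$, the cell containing $s$ receives a *turn* at real time $\beta\tau$. The next turn comes at least $\beta s$ later. Hence any packet of that cell can be served in the turn, and turns are at least $\delta$ apart.

Suppose first that each turn serves the packet chosen by $\pi$. A virtual wait $w$ then becomes a real wait $\beta w$. Convexity gives
$$r(s,\beta w)\ge r(s,w)-2\varepsilon s^\alpha w(1-s-w)_+\ge r(s,w)-\tfrac\varepsilon2\,r(s,0).$$
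By Lemma 2, the expected loss up to virtual time $T$ is at most $\varepsilon U_\infty(T+1)$. Omitting the sizes below $\delta$ loses at most $\delta^{\alpha-1}(T+1)$. This assignment of packets to turns therefore earns at least
$$\beta^{-1}\big(U(\pi)-\varepsilon U_\infty-\delta^{\alpha-1}\big)\tag{14}$$
per unit of real time.

Next we change the assignment within each cell. Put $E_i=t_i+1-s_i$ and $f(u)=u_+^2$. Packet $i$ earns $s_i^\alpha f(E_i-t)$ if it starts at time $t$. The *greedy* rule gives each turn to the waiting packet of the cell with the largest $E_i$, breaking ties in a fixed order.

Over any finite horizon, this rule maximizes the sum of $f(E_i-t)$ in the cell. The proof is the usual exchange argument for last come first served under convex rewards; cf. [10]. At the first turn $t$ where another assignment differs, let the greedy rule use $E$ and the other assignment use $E'\le E$. Suppose that the other assignment uses $E$ at time $t'>t$, with $t'=\infty$ if it never does. Exchanging the two packets is feasible, and convexity gives
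$$f(E-t)+f(E'-t')\ge f(E'-t)+f(E-t').$$
Repeating the exchange produces the greedy assignment. Since $s^\alpha$ varies by a factor of at most $\beta^\alpha$ in a cell, the greedy rule earns at least $\beta^{-\alpha}$ times (14).

Finally, suppose that $\lceil1/\delta\rceil$ waiting packets of a cell rank above a given packet of that cell. The greedy rule will not reach this packet for at least one time unit, by which time it is worthless. We may therefore discard it, keep only its record, and idle during the turn assigned to it. The reward is unchanged, and each cell stores at most $\lceil1/\delta\rceil$ packets. Taking the supremum over $\pi$ proves the lemma. ∎

### B. Proof of Lemma 7

Let $m=\lceil\varepsilon^{-2-4/(\alpha-1)}\rceil$. In this appendix, write $\gamma=U_{m+1}>0$ and $\gamma'=(1+\varepsilon)\gamma$. Define $s_-$ and $s_+$ by
$$s_-^{\alpha-1}=\varepsilon\gamma,\qquad s_+^{\alpha-1}=\gamma/\varepsilon^3.$$
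Then $m\ge s_+/(\varepsilon^2s_-)$. Choose $\gamma_0$ so small that $\gamma\le\gamma_0$ implies $(m+1)s_+\le\varepsilon^2$. Call the sizes in $(0,s_-)$, $[s_-,s_+]$, $(s_+,1-\varepsilon]$ and $(1-\varepsilon,1)$ *tiny*, *short*, *medium* and *long*, respectively.

*1) Load estimates:* Put $u(s,w)=(r(s,w)-\gamma's)_+$ for $s>s_+$, and $u=0$ otherwise. Call a packet *eligible* if $u(s,0)>0$.

A medium packet has $r(s,0)\ge\gamma s/\varepsilon$. By (3), the medium load is at most $\varepsilon/(1-\varepsilon)\le2\varepsilon$. Again by (3), the eligible load is at most $1/\varepsilon$. The arrival rate $\Lambda$ of eligible packets thus satisfies
$$\Lambda s_+\le2\varepsilon+2s_+/\varepsilon\le4\varepsilon.\tag{15}$$
Define $A(w)=\int u(s,w)\,d\nu$ and $J(s)=\int_0^sA(w)\,dw$. By (1), $A(w)\le A(0)\Phi(w)$.

*2) Selecting short packets:* For short $s$, let $\psi(s)=s^\alpha+J(s)-sA(0)$. This is the value of the packet less the loss it causes by delaying eligible arrivals.

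Select short sizes in decreasing order of $\psi(s)/s$, as long as this ratio is positive, until the load reaches $1$. Sizes at the cutoff may be selected fractionally. Let $\xi\le\nu$ be the selected intensity, and let $\theta\ge0$ be the cutoff ratio, with $\theta=0$ if the load stays below $1$. Then
$$\int\psi\,d\xi=\theta+C,\qquad C=\int_{\rm short}(\psi(s)-\theta s)_+\,d\nu.$$
Set
$$F=A(0)+\theta+C=\int\big(s^\alpha+J(s)\big)d\xi+A(0)\Big(1-\int s\,d\xi\Big).\tag{16}$$

*3) A policy with $m+1$ slots:* Thin the short arrivals to intensity $(1-\varepsilon)\xi$, and feed them to an FCFS queue with $m$ slots. An eligible packet that finds the server idle is served at once. The first eligible child of a short service is kept in the extra slot, and is served right after that service if its $u(s,w)$ is still positive. During an eligible service, the FCFS queue is frozen and all arrivals are discarded. No other packets are served.

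Use a clock that stops during eligible services. On this clock, the FCFS queue is an ordinary finite M/G/1 queue, independent of the eligible arrivals. Its workload is at most that of the unlimited queue with the same input, so by (11) its mean is at most $s_+/(2\varepsilon)$. A full queue has workload at least $ms_-$. Poisson arrivals see time averages [11], so Markov's inequality bounds the blocking probability by $\varepsilon$. Short services therefore occur with intensity between $(1-2\varepsilon)\xi$ and $\xi$, and the idle fraction is at least $1-\int s\,d\xi$.

Consider an accepted short packet, and condition on the path of the FCFS queue. At most $(m+1)s_+\le\varepsilon^2$ units of clock time pass from the start of the service in progress at its arrival to its own completion. The eligible packets arriving in this window have expected total size at most $\varepsilon$. The packet's expected real time in the system is thus at most $2\varepsilon$. By (1), it earns at least $(1-4\varepsilon)s^\alpha$ in expectation.

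Each served eligible packet earns $\gamma's+u(s,w)$. The terms $u$ accrue at rate $A(0)$ during idle time. By (15), their expectation for a short service of length $\sigma$ is
$$\int_0^\sigma e^{-\Lambda(\sigma-R)}A(R)\,dR\ge(1-4\varepsilon)J(\sigma).$$

Let $B$ be the time spent on eligible services per unit of clock time. By (16), the reward per unit of clock time is at least $(1-6\varepsilon)F+\gamma'B$. The system regenerates whenever it empties, and the policy earns at most $\gamma$ per unit of real time. The same reward is therefore at most $\gamma(1+B)$, and hence
$$F\le\frac{\gamma}{1-6\varepsilon}.\tag{17}$$

*4) The unlimited buffer:* We apply Lemma 1 with the following choices.

| Size | $p(s)$ | $q(s,w)$ |
|---|---|---|
| tiny | $\varepsilon\gamma s$ | $0$ |
| short | $\theta s+sA(0)-J(s)$ | $\Phi(w)(\psi(s)-\theta s)_+$ |
| medium | $0$ | $u(s,w)+\gamma's$ |
| long | $\gamma's$ | $u(s,w)$ |

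In each row, $r\le p+q$. For short sizes, this follows from $r\le s^\alpha\Phi(w)$, $p\ge0$ and $s^\alpha-p=\psi-\theta s$. Since the medium load is at most $2\varepsilon$,
$$\int q(s,R)\,d\nu\le C\Phi(R)+A(R)+3\varepsilon\gamma\le F\Phi(R)+3\varepsilon\gamma.\tag{18}$$
In particular, $\int q(s,0)\,d\nu\le F+3\varepsilon\gamma$. Integrating (18) over $R\in(0,\sigma)$ bounds the left side of (2) as follows:

- For a tiny or medium service, it is at most $(F+4\varepsilon\gamma)\sigma$.
- For a short service, it is at most $p(\sigma)+C\sigma+J(\sigma)+3\varepsilon\gamma\sigma=(F+3\varepsilon\gamma)\sigma$.
- For a long service, it is at most $\big((1+4\varepsilon)\gamma+\frac{F}{3(1-\varepsilon)}\big)\sigma$, because $\int_0^1\Phi=1/3$ and $\sigma>1-\varepsilon$.

Lemma 1 now gives
$$U_\infty\le\max\Big\{F+4\varepsilon\gamma,\ (1+4\varepsilon)\gamma+\frac F{3(1-\varepsilon)}\Big\},$$
where the second entry can be omitted if there are no long sizes. Substituting (17), and using $1/(1-6\varepsilon)\le4/3$, proves both statements. ∎
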